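# The Communication Cost of the Optimal Rate in Stochastic Aggregative Games: Tight Bounds for Every Population Size and Message Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $N$ players must communicate to find the Nash equilibrium of a stochastic aggregative game with mean-squared error $\mathcal O(1/k)$ per player, using $k$ gradient samples each. The game is Lipschitz and strongly monotone with respect to its equilibrium, and the samples are independent with bounded variance. The players share public random coins, and each broadcasts $b$ bits per round. For fixed strategy dimension, fixed condition number at least 3, and $k$ above a constant, we prove that the necessary and sufficient number of rounds is
$$\Theta\Big(1+\log\Big(1+\frac{\log k}{\log N}\Big)+\frac{\log k}{\log (Nb)}+\frac{\log_+(k/N)}{b}\Big),$$
uniformly in $N$, $k$ and $b$. A larger population therefore needs fewer rounds, even when all private costs differ. If $N\ge k$, a constant number of one-bit broadcasts per player attains the optimal rate. The upper bound comes from running gradient play along a tree of guesses for the future aggregate. The lower bounds apply to every protocol in the model.

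## 1. Introduction

In an aggregative game, a player interacts with its rivals only through the sum of all strategies. When costs are private, this sum must be learned by communication, either with neighbors [2] or through a coordinator [3]. When costs are also expectations, the players spend a second resource, gradient samples.

Wang, Yi and Chen [1] combined operator extrapolation [4] with average tracking and obtained mean-squared error $\mathcal O(1/k)$ from $k$ samples and $k$ communication rounds. Related ideas have since been applied to multi-cluster games [5]. The rate is optimal in the number of samples, but fewer rounds suffice. With growing batches, Lei and Shanbhag [6] need $\mathcal O(\log k)$ evaluations of the aggregate, or $\mathcal O(\log^2k)$ consensus rounds. Other work studies quantized equilibrium seeking [7], and the communication complexity of gradient-span methods for deterministic saddle problems [8].

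We determine how much communication the optimal rate requires in the broadcast model, up to factors that depend on the strategy dimension and the condition number. Table 1 lists three cases of the answer.

| Literature | Network | Message | Rounds for error $\mathcal O(1/k)$ |
|---|---|---|---|
| [1] | time-varying graph | one vector | $k$ |
| [6] | fixed graph | one vector | $\mathcal O(\log^2k)$ |
| [6] | exact aggregate | one vector | $\mathcal O(\log k)$ |
| This work | broadcast | one bit | $\Theta(1+\log_+(k/N))$ |
| This work | broadcast | $\Theta(\log k)$ bits | $\Theta(1+\log k/\log(N\log k))$ |
| This work | broadcast | unlimited | $\Theta(1+\log(1+\log k/\log N))$ |

*Table 1. Communication with $\mathcal O(k)$ samples per player. The third row is the direct benchmark for the broadcast model.*

The algorithm rests on one observation. Given a guess for the next several values of the aggregate, each player can run gradient play alone. The population can test many guesses at once and select a self-consistent one. In the last and most expensive steps, each player tests a single random guess and reports one bit about it.

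Several ingredients have precedents.

- Evaluating a tree of possible futures is known as pre-fetching in Markov chain simulation [11].
- Assigning random grid points to machines appears in one-shot federated learning [10]. There all machines sample the same objective, whereas our players need not share a cost.
- Shrinking quantizers [12], randomized mean estimation [13] and the median of means [15] are standard.
- Our first lower bound adapts the multiscale idea behind the $\log\log$ round complexity of batched convex optimization [9]. Our players, however, may sample adaptively between rounds.
- Our second lower bound uses the information argument for pointer chasing [14].

Section 2 specifies the game and the communication model. Section 3 presents the algorithm and the results, Section 4 contains the proofs, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B(z,r)$ is a closed ball, and $\Pi_Y$ is the projection onto $Y$. A bar denotes an average over players, as in $\bar x=N^{-1}\sum_ix_i$. Logarithms are natural, and $\log_+=\max\{0,\log\}$. Unless stated otherwise, $c,C>0$ and the constants in $\mathcal O(\cdot)$ depend only on the parameters $m$ and $\kappa$ introduced below.

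## 2. Problem Formulation

### 2.1 Problem Statement

There are $N\ge2$ players. Player $i$ chooses $x_i\in X_i\subset\mathbb R^m$ to minimize
$$f_i(x_i,\sigma(x))=\mathbb E[\psi_i(x_i,\sigma(x);\xi_i)],\qquad \sigma(x)=\sum_jx_j .$$
Write $X=\prod_iX_i$, and express the gradients in terms of the average strategy:
$$G_i(u,z)=(\nabla_1f_i+\nabla_2f_i)(u,Nz),\qquad \phi(x)=\big(G_i(x_i,\bar x)\big)_{i=1}^N .$$

A *protocol with budgets $(k,R,b)$* has $R$ rounds. In each round, all players simultaneously broadcast $b$ bits each, where $b\in\{1,2,\dots,\infty\}$. Before, between and after the rounds, a player may query its own gradient oracle adaptively, at most $k$ times in total. Private and public random coins are available, and computation is not charged. At the end, player $i$ outputs $\hat x_i\in X_i$.

### 2.2 Assumptions

**Assumption 1.** Each $X_i$ is nonempty, compact and convex, and lies in a public compact convex set $Z$ of diameter at most 1. Each $f_i$ is continuously differentiable, and $f_i(x_i,\sigma(x))$ is convex in $x_i$ for fixed $x_{-i}$.

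**Assumption 2.** The map $\phi$ is $L$-Lipschitz on $X$. For each $u\in X_i$, the map $G_i(u,\cdot)$ is $L$-Lipschitz on $Z$.

**Assumption 3.** There are $\mu>0$ and a Nash equilibrium $x^*$ such that $\langle\phi(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x\in X$.

**Assumption 4.** A query $(u,z)\in X_i\times Z$ returns an unbiased estimate of $G_i(u,z)$ with mean-squared error at most $\nu^2$, where $\nu\le\mu$. Each query uses a fresh sample, independent across queries and players.

The numbers $N,\mu,L$ and the budgets are public. Put $\kappa=L/\mu\ge1$ and $z^*=\bar x^*$. Assumption 3 makes the equilibrium unique. The bounds $\operatorname{diam}Z\le1$ and $\nu\le\mu$ are a normalization, obtained by measuring strategies in units of $\max\{\operatorname{diam}Z,\nu/\mu\}$.

**Remark 1.** Apart from independence across players, these conditions follow from Assumptions 2–5 of [1], with $L$ enlarged to dominate the constants $NL_{fi}$ used there.

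Uniformity in $N$ is meaningful for families in which $\kappa$ stays bounded. One example is a Nash–Cournot game with production costs $\frac\mu2\|x_i\|^2+c_i^Tx_i$ and price $p_0-P\bar x$, where $P\succeq0$. There one can take $L=\mu+2\|P\|$. If the price depends on the unscaled sum, $\kappa$ grows with $N$, and so do our constants.

Define the minimax error
$$\mathcal E(N,k,R,b)=\inf_{\text{protocols}}\ \sup_{\text{games}}\ \frac1N\,\mathbb E\|\hat x-x^*\|^2,$$
where the supremum is over games satisfying Assumptions 1–4 with the given $m$ and $\kappa$. No amount of communication improves on the order $1/k$, since decoupled quadratic games contain Gaussian mean estimation.

## 3. Algorithm Design and Main Results

### 3.1 Gradient Play along a Tree of Guesses

Set
$$\alpha=\frac{\mu}{L^2},\quad \lambda=(1+\kappa^{-2})^{-1/2},\quad \gamma=\frac{1+\lambda}2,\quad \varepsilon=\frac{1-\lambda}{12},\quad \Lambda=\frac6{1-\lambda},$$
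and let $\delta_t=\gamma^t$ and $s_t=k\delta_t^2$. The underlying recursion is
$$x_i^{t+1}=\Pi_{Y_i^t}\big(x_i^t-\alpha g_i^t\big).\tag{1}$$
Here $g_i^t$ estimates $G_i(x_i^t,z_t)$, the point $z_t$ is a public guess of $\bar x^t$, and the set $Y_i^t\subset X_i$ is specified in Algorithm 1.

**The tree.** Fix a public $z_{-1}\in Z$. The guess $z_t$ is chosen from a fixed $\varepsilon\delta_t$-net $\mathcal C_t(z_{t-1})$ of $Z\cap\mathbb B(z_{t-1},3\delta_{t-1})$. By a volume bound, we can take the net inside this set, with at most $K=\lceil(1+6/(\varepsilon\gamma))^m\rceil$ points.

For a block of steps $[t,t+T)$, the words $v=(z_t,\dots,z_{\tau-1})$ with $t\le\tau\le t+T$ form a tree $\mathcal T$ with at most $2K^T$ nodes. Let $x_i(v)$ be the result of running (1) from $x_i^t$ along $v$. Given estimates $\hat a(v)$ of the average iterates, the *selected path* is defined recursively by
$$z_\tau=\text{a point of }\mathcal C_\tau(z_{\tau-1})\text{ nearest to }\hat a(z_t,\dots,z_{\tau-1}),\tag{2}$$
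with ties broken by a public rule.

**Two averaging routines.**

- In a *report* of $x_i$, player $i$ rounds each coordinate randomly and without bias to a grid of spacing $\min\{1,\sqrt{N/k}\}$. It broadcasts the result, which takes $\mathcal O(1+\log_+(k/N))$ bits. The output is the average of the rounded vectors.
- In a *sketch* of vectors $U_i\in[-M,M]^d$, every player sends the same number of bits. For each bit, public coins select a uniform coordinate $j$, and the player sends a random sign with mean $U_{ij}/M$. The output is the average, over all bits, of $dM\cdot\mathrm{sign}\cdot e_j$.

In a block starting at $t$, we use $d=m|\mathcal T|$ and $M=(1+\Lambda/(1-\gamma))\delta_t$.

**The schedule.** Replace $b$ by $\min\{b,k\}$. Let $s_*$ and the integer $r_0$ be sufficiently large constants, and set
$$W=r_0Nb,\qquad H=K/\gamma,\qquad \theta=\frac{\log K}{\log\gamma^{-2}},\qquad \eta=\frac1{1+2\theta}.$$
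Let $t_1$ be the first $t\ge0$ with $s_t\le s_*N^\eta$, and let $t_2$ be the first $t\ge0$ with $s_t\le s_*$.

Partition $[0,t_1)$ into $S$ blocks. The block starting at $t$ has the largest integer length $T\le t_1-t$ such that
$$H^{4T}\le s_t,\qquad H^{4T}\le W,\qquad\text{and, if }k>N^2,\quad T\le b.\tag{3}$$
Taking $s_*,r_0\ge H^4$ ensures that $T\ge1$. Put $S'=\max\{S,\lceil\log k/\log W\rceil\}$. Finally, let $p_i^\tau$ denote a point of the lattice $(\varepsilon\delta_\tau/\sqrt m)\mathbb Z^m$ nearest to $x_i^\tau$.

---

**Algorithm 1.** Gradient play along a tree of guesses

*Initialize.* Choose $x_i^0\in X_i$. If $k>N^2$, broadcast $p_i^0$.

*Stage I.* For each block $[t,t+T)$:

1. Each player computes $x_i(v)$ for all $v\in\mathcal T$, using $Y_i^\tau=X_i\cap\mathbb B(x_i^\tau,\Lambda\delta_\tau)$. Each gradient is a median-of-means estimate whose error exceeds $L\varepsilon\delta_\tau$ with probability at most $1/(N|\mathcal T|s_t^2)$.
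2. If $k\le N^2$, report $x_i^t$ and sketch $(x_i(v)-x_i^t)_v$ with $r_0b$ bits per player. Add the two outputs to obtain $\hat a$, and accept the path (2).
3. If $k>N^2$, repeat the following *attempt* until a path is accepted, reusing the vectors from Step 1.
   - Sketch $(x_i(v)-p_i^t)_v$ with $r_0b$ bits per player, and add $\bar p^t$ to obtain $\hat a$.
   - Broadcast $p_i^{t+1},\dots,p_i^{t+T}$ along the path (2).
   - Accept if $\|z_\tau-\bar p^\tau\|\le4\varepsilon\delta_\tau$ for all $t\le\tau<t+T$.
4. Adopt the iterates along the accepted path.

If Stage I is unfinished after $S+S'$ attempts in total, stop and output the current iterates.

*Stage II.* If $N<\varepsilon^{-2}$ or $t_2=t_1$, output $x_i^{t_1}$. Otherwise use the single block $[t_1,t_2)$, with the fixed sets $Y_i^\tau=X_i\cap\mathbb B(x_i^{t_1},\Lambda\delta_{t_1})$. Each gradient is now an ordinary average of $\lceil(\varepsilon\delta_\tau)^{-2}\rceil$ samples.

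5. Report $x_i^{t_1}$, and sketch $(x_i(v)-x_i^{t_1})_v$ with one bit per player. A player runs (1) only along the word that contains its selected coordinate. Add the two outputs to obtain $\hat a$.
6. Run (1) from $x_i^{t_1}$ along the path (2) with fresh samples, and output $x_i^{t_2}$.

---

### 3.2 Main Results

Define
$$\Phi(N,k,b)=1+\log\Big(1+\frac{\log k}{\log N}\Big)+\frac{\log k}{\log(Nb)}+\frac{\log_+(k/N)}b ,$$
where the last two terms are zero if $b=\infty$.

**Proposition 1.** *Let Assumptions 1–4 hold. There is a constant $C_*=C_*(m,\kappa)$ such that, for all $N\ge2$ and $k,b\ge1$, Algorithm 1 uses at most $k$ samples per player and at most $C_*\Phi(N,k,b)$ rounds, and*
$$\mathbb E\|\hat x_i-x_i^*\|^2\le C_*/k\qquad\text{for every player }i.$$

Each nonconstant term of $\Phi$ has its own cause. The players must learn where to sample, they must convey how they respond to the aggregate, and they must add their responses accurately. The three parts of the next result treat these in order.

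**Proposition 2.** *Let $\kappa\ge3$ and $\rho=m/(m+2)$. There are $c_m,C_m>0$, depending only on $m$, such that the following hold for all $N\ge2$, $k\ge1$ and $R\ge0$.*

*(a) If $(Nk)^{\rho^R}\ge C_m$, then $\mathcal E(N,k,R,\infty)\ge c_m(Nk)^{-1+\rho^R}$.*

*(b) For finite $b$, $\ \mathcal E(N,k,R,b)\ge(3\cdot10^6\,Nb)^{-2(R+1)}$.*

*(c) For finite $b$, $\ \mathcal E(N,k,R,b)\ge4^{-Rb}/(2304N)$.*

*These bounds hold even for strongly monotone games with public strategy sets and additive Gaussian noise.*

**Theorem 1.** *Fix $m\ge1$, $\kappa\ge3$ and $C_0\ge C_*(m,\kappa)$. Let $R^*(N,k,b)$ be the least $R$ with $\mathcal E(N,k,R,b)\le C_0/k$. There are $c_0,k_0>0$, depending only on $m$ and $C_0$, such that*
$$c_0\,\Phi(N,k,b)\le R^*(N,k,b)\le C_*\,\Phi(N,k,b)$$
*for all $N\ge2$, $k\ge k_0$ and $b\in\{1,2,\dots,\infty\}$.*

**Corollary 1.** *In the setting of Theorem 1, $R^*$ has the orders shown in the last three rows of Table 1. The least total number $Rb$ of bits per player is $\Theta(1+\log_+(k/N))$. In particular:*

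- *if $N\ge k$, then $\mathcal O(1)$ one-bit rounds suffice;*
- *if $N\ge k^a$ with $0<a\le1$, then $\mathcal O(1/a)$ rounds of $\lceil\log k\rceil$ bits suffice.*

**Remark 2.** Suppose, as in [1], that the union of any $B$ consecutive communication graphs is strongly connected. Flooding then emulates a broadcast in $(N-1)B$ steps, although links must also carry relayed messages. We do not claim that this emulation is optimal on sparse graphs.

## 4. Proof of Main Results

### 4.1 Preliminary Results

**Lemma 1.** *Let $Y$ be closed and convex, with $u,u^*\in Y$. Suppose that $G$ is $L$-Lipschitz on $Y$ and that $\langle G(v),v-u^*\rangle\ge\mu\|v-u^*\|^2$ on $Y$. Then $u^+=\Pi_Y(u-\alpha(G(u)+e))$ satisfies*
$$\|u^+-u^*\|\le\lambda\|u-u^*\|+\|e\|/L .$$

**Proof.** First take $e=0$, and put $p=\|u-u^+\|$ and $q=\|u^+-u^*\|$. The projection inequality gives
$$q^2\le\|u-u^*\|^2-p^2-2\alpha\langle G(u),u^+-u^*\rangle\le\|u-u^*\|^2-p^2-2\alpha\mu q^2+2\alpha Lpq .$$
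Since $2\alpha Lpq\le p^2+\alpha\mu q^2$ and $\alpha\mu=\kappa^{-2}$, the claim follows. A general $e$ moves $u^+$ by at most $\alpha\|e\|\le\|e\|/L$. $\square$

We apply Lemma 1 both to $\phi$ and to the single-player map
$$u\mapsto\phi_i(u,x_{-i}^*)=G_i\big(u,z^*+(u-x_i^*)/N\big).$$
Write $n_i^t=g_i^t-G_i(x_i^t,z_t)$ for the sampling error. If $x_i^*\in Y_i^t$ for all $i$, then (1) and Assumption 2 give
$$\frac{\|x^{t+1}-x^*\|}{\sqrt N}\le\lambda\frac{\|x^t-x^*\|}{\sqrt N}+\frac{\|n^t\|}{L\sqrt N}+\|z_t-\bar x^t\|,\tag{4}$$
$$\|x_i^{t+1}-x_i^*\|\le\lambda\|x_i^t-x_i^*\|+\frac{\|n_i^t\|}L+\|z_t-z^*\|+\frac{\|x_i^t-x_i^*\|}N.\tag{5}$$

Let $(I_t)$ denote the conditions
$$\|x^t-x^*\|\le\sqrt N\delta_t,\qquad \max_i\|x_i^t-x_i^*\|\le\Lambda\delta_t,\qquad \|z_{t-1}-z^*\|\le2\delta_{t-1}.$$
Since $\operatorname{diam}Z\le1$, $(I_0)$ holds.

**Lemma 2.** *(a) In Stage I, suppose that $(I_t)$ holds, that $\|z_t-\bar x^t\|\le5\varepsilon\delta_t$, and that $\|n_i^t\|\le L\varepsilon\delta_t$ for all $i$. Then $(I_{t+1})$ holds.*

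*(b) Suppose that $\|z_{t-1}-z^*\|\le2\delta_{t-1}$. Let $a\in Z$ satisfy $\|a-z^*\|\le\delta_t$, and let $\|\hat a-a\|\le\varepsilon\delta_t$. Then a point of $\mathcal C_t(z_{t-1})$ nearest to $\hat a$ is within $3\varepsilon\delta_t$ of $a$.*

**Proof.** (a) We have $x_i^*\in Y_i^t$ and $\|z_t-z^*\|\le(1+5\varepsilon)\delta_t\le2\delta_t$. The right side of (4) is at most $(\lambda+6\varepsilon)\delta_t=\delta_{t+1}$. The last term of (5) is at most $\delta_t$. Hence the right side of (5) is at most $(\lambda\Lambda+2+6\varepsilon)\delta_t\le\Lambda\delta_{t+1}$.

(b) The point $a$ lies in $Z\cap\mathbb B(z_{t-1},3\delta_{t-1})$. Some net point is therefore within $2\varepsilon\delta_t$ of $\hat a$, and the triangle inequality applies. $\square$

**Lemma 3.** *(a) Each coordinate of a report has variance at most $1/k$. Its error exceeds $u$ in absolute value with probability at most $2e^{-2ku^2}$.*

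*(b) Consider a sketch of fixed vectors that uses $W$ bits in total. Each coordinate differs from that of $\bar U$ by more than $u$ with probability at most $2\exp(-Wu^2/(2d^2M^2))$.*

*(c) Suppose that the $U_i$ are independent random vectors and that each player sends one bit. Then the sketch has mean $\mathbb E\bar U$ and total variance at most $d^2M^2/N$.*

**Proof.** A coordinate of a report averages $N$ independent unbiased terms, each confined to an interval of length at most $\sqrt{N/k}$. A sketch averages independent vectors of norm $dM$, and a vector sent by player $i$ has mean $\mathbb EU_i$. Now apply Hoeffding's inequality and the additivity of variance. $\square$

We also use the median-of-means bound [15]: $\mathcal O(u^{-2}\log(2/p))$ samples estimate a gradient within $Lu$ with probability at least $1-p$, for $0<u\le1$. It follows by applying Chebyshev's inequality to group means and taking coordinatewise medians.

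### 4.2 Proof of Proposition 1

Replacing $b$ by $\min\{b,k\}$ changes $\Phi$ by at most a factor of 3. The sets $Y_i^\tau$ restrict the movement of the iterates, so all sketched vectors lie in $[-M,M]^d$, whatever the samples are.

**Rounds.** We count the blocks according to the condition that prevents a larger $T$. Note that $t_1\le C\log k$.

- If the condition is $H^{4T}\le s_t$, then $T\ge c\log s_t$, so $\log s_{t+T}\le(1-c)\log s_t$. Since $\eta\log N<\log s_t\le\log k$, there are $\mathcal O(1+\log(1+\log k/\log N))$ such blocks.
- If it is $H^{4T}\le W$, then $T\ge c\log W$. There are $\mathcal O(\log k/\log(Nb))$ such blocks.
- If it is $T\le b$, then $k>N^2$, so $\log k\le2\log(k/N)$. There are $\mathcal O(\log_+(k/N)/b)$ such blocks.
- At most one block is cut short at $t_1$.

Thus $S+S'=\mathcal O(\Phi)$. If $k\le N^2$, then $S=\mathcal O(1)$, and each block takes $\mathcal O(1+\log_+(k/N)/b)$ rounds. The same bound holds for Stage II.

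If $k>N^2$, we always have $\|p_i^{\tau+1}-p_i^\tau\|\le(\Lambda+2)\delta_\tau$. Each lattice point is therefore encoded in $\mathcal O(1)$ bits given its predecessor, and $p_i^0$ also takes $\mathcal O(1)$ bits. Since $T\le b$, an attempt takes $\mathcal O(1)$ rounds. The total is $\mathcal O(\Phi)$ in both cases.

**Samples.** In a block of Stage I we have $N\le s_t^{1/\eta}$, so $\log(N|\mathcal T|s_t^2)\le C\log s_t$. By (3), a player uses at most
$$C|\mathcal T|\,\delta_{t+T}^{-2}\log s_t\le CH^{2T}\frac k{s_t}\log s_t\le Ck\frac{\log s_t}{\sqrt{s_t}}$$
samples in this block. Repeated attempts use no further samples. The numbers $s_t$ are geometric and exceed $s_*$, so Stage I uses at most $Cks_*^{-1/4}$ samples.

The two runs of Stage II use at most $C\sum_{t<t_2}\delta_t^{-2}\le Ck/s_*$ samples. These constants do not depend on $s_*$, so the total is at most $k$ when $s_*$ is large.

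**Errors in Stage I.** Call a report or sketch *accurate* if every coordinate has error at most $\varepsilon\delta_{t+T}/(2\sqrt m)$. By (3),
$$d^2\gamma^{-2T}\le4m^2\sqrt W,\qquad k\delta_{t+T}^2\ge\sqrt{s_t}.$$
By Lemma 3, conditionally on the past, a sketch is inaccurate with probability at most $2de^{-c\sqrt W}\le W^{-4}$. A report is inaccurate with probability at most $2me^{-c\sqrt{s_t}}\le s_t^{-2}$. Both bounds hold once $r_0$ and $s_*$ are large.

Call a block *faulty* if some gradient estimate exceeds its tolerance. When $k\le N^2$, also call it faulty if its report or sketch is inaccurate. In that case $W^{-4}\le k^{-2}\le s_t^{-2}$. A block is therefore faulty with probability at most $3s_t^{-2}$.

Suppose that $(I_t)$ holds and the block is not faulty. If its sketch is accurate, alternate use of Lemma 2(b) and 2(a) gives $\|z_\tau-\bar x^\tau\|\le3\varepsilon\delta_\tau$ along the selected path. When $k>N^2$, this path passes the test, because $\|\bar p^\tau-\bar x^\tau\|\le\varepsilon\delta_\tau$. Conversely, any path that passes the test has $\|z_\tau-\bar x^\tau\|\le5\varepsilon\delta_\tau$. So $(I_{t+T})$ holds on the accepted path in either case.

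If the first faulty block starts at $t$, then $(I_t)$ holds, and all later movement of a player totals at most $C\delta_t$. These events contribute at most
$$\sum_{t<t_1}3s_t^{-2}\cdot C\delta_t^2\le\frac Ck\sum_{t<t_1}s_t^{-1}\le\frac Ck$$
to a player's mean-squared error.

If the attempts run out with no faulty block, at least $S'$ of the $S+S'\le2S'$ sketches were inaccurate. This has probability at most $4^{S'}W^{-4S'}\le1/k$, and the error is always at most 1.

In all remaining cases, Stage I ends with $(I_{t_1})$. If $N<\varepsilon^{-2}$ or $t_2=t_1$, then $\delta_{t_1}^2\le C/k$ and the proof is complete.

**Errors in Stage II.** Condition on Stage I, and assume $(I_{t_1})$, $N\ge\varepsilon^{-2}$ and $T=t_2-t_1\ge1$. The fixed sets $Y_i^\tau$ contain $x_i^*$. Define
$$a(v)=\frac1N\sum_i\mathbb E\,x_i(v)\in Z,\qquad \zeta=\max_{v\in\mathcal T}\|\hat a(v)-a(v)\| .$$
We have $\gamma^{-2(T-1)}=s_{t_1}/s_{t_2-1}\le N^\eta$. It follows that $d\le CN^{\theta\eta}$ and $d^2s_{t_1}\le CN$.

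The bit sent in Step 5 has the same law as if the player had simulated the whole tree. Lemma 3(a) and (c) therefore give
$$\mathbb E\zeta^2\le\frac{2m}k+\frac{2d^2M^2}N\le\frac Ck.\tag{6}$$

Now condition also on Step 5. This fixes $\zeta$ and the path, and the players' runs in Step 6 are independent. Let $t'$ be the first $t\in[t_1,t_2)$ with $\zeta>\varepsilon\delta_t$, or $t'=t_2$ if there is none. We claim that for $t_1\le t\le t'$,
$$\mathbb E\|x^t-x^*\|^2\le N\delta_t^2,\qquad \|z_{t-1}-z^*\|\le2\delta_{t-1}.\tag{7}$$
This holds at $t_1$. Suppose that it holds at $t<t'$, and put $a_t=\mathbb E\bar x^t=a(z_{t_1},\dots,z_{t-1})$. Then $\|a_t-z^*\|\le\delta_t$. Lemma 2(b) gives $\|z_t-a_t\|\le3\varepsilon\delta_t$, so $\|z_t-z^*\|\le2\delta_t$. By independence,
$$\mathbb E\|\bar x^t-a_t\|^2\le\delta_t^2/N\le\varepsilon^2\delta_t^2 .$$
Also $\mathbb E\|n_i^t\|^2\le(L\varepsilon\delta_t)^2$. By Minkowski's inequality, the right side of (4) has $L^2$ norm at most $(\lambda+5\varepsilon)\delta_t\le\delta_{t+1}$. This proves (7).

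For $t'\le t<t_2$, the guesses move by at most $3\delta_{t-1}$ per step, so $\|z_t-z^*\|\le C\delta_{t'}\le C\zeta$. Hence $\|z_t-z^*\|\le2\delta_t+C\zeta$ throughout the block.

Let $e_t=(\mathbb E\|x_i^t-x_i^*\|^2)^{1/2}$. Since $1/N\le\varepsilon$, inequality (5) gives
$$e_{t+1}\le(\lambda+\varepsilon)e_t+3\delta_t+C\zeta,\qquad e_{t_1}\le\Lambda\delta_{t_1}.$$
Because $\lambda+\varepsilon<\gamma$, we obtain $e_{t_2}\le C(\delta_{t_2}+\zeta)$. The proposition now follows from (6) and $\delta_{t_2}^2\le s_*/k$. $\square$

### 4.3 Proof of Proposition 2

**A family of games.** Take $X_i=Z=\mathbb B(0,1/2)$ and
$$\psi_i(x_i,\sigma;\xi_i)=\tfrac12\|x_i\|^2-\Big\langle x_i,h_i\Big(\frac{\sigma-x_i}N\Big)\Big\rangle+\langle\xi_i,x_i\rangle,\qquad \xi_i\sim\mathcal N\Big(0,\frac{I}{4m}\Big),$$
where $h_i$ is smooth and $\frac12$-Lipschitz. Then $G_i(u,z)=u-h_i(z-u/N)$.

Put $y_i=(\sigma(x)-x_i)/N$. The linear map $x\mapsto(y_i)_i$ has norm at most 1, so $\phi$ is $\frac12$-strongly monotone and $\frac32$-Lipschitz. Assumptions 1–4 hold with $\mu=\nu=\frac12$ and any $\kappa\ge3$.

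Form teams $\mathsf A$ and $\mathsf B$ of $\lfloor N/2\rfloor$ players each. A leftover player has $h_i=0$. Put $\omega=\lfloor N/2\rfloor/N\in[\frac13,\frac12]$ and $\omega'=\omega-1/N$. We will bound the error of each $\mathsf B$-player under a random choice of game. This bounds $\mathcal E$ up to a factor of $\frac13$.

For (a) and (b), use levels $r=1,\dots,n$, where $n=R+1$. Team $\mathsf A$ *owns* level $r$ if $n-r$ is even, and $\mathsf B$ owns it otherwise. Take radii $a_1=\frac14$ and $a_{r+1}\le a_r/4$.

Consider a word $w=(w_1,\dots,w_j)$ with $\|w_r\|\le a_r$. Let $t_{\mathsf A}$ and $t_{\mathsf B}$ be the sums of its entries owned by the two teams, and define
$$y_{\mathsf B}(w)=\frac{\omega t_{\mathsf A}+\omega't_{\mathsf B}}{1-\omega'/4},\qquad y_{\mathsf A}(w)=\omega't_{\mathsf A}+\omega\Big(\frac{y_{\mathsf B}(w)}4+t_{\mathsf B}\Big).$$
These are the values of $y_i$ at the profile $x(w)$ in which $\mathsf A$ plays $t_{\mathsf A}$, $\mathsf B$ plays $y_{\mathsf B}(w)/4+t_{\mathsf B}$, and a leftover player plays 0. This profile is feasible, since all its strategies have norm at most $\frac5{12}$.

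Appending $w_r$ moves $y_{\mathsf A}$ and $y_{\mathsf B}$ by scalar multiples of $w_r$. Both multipliers lie in $[0,1]$, and the multiplier is at least $\frac13$ for the team that does not own level $r$.

Let $\chi:\mathbb R^m\to[0,1]$ be smooth and 2-Lipschitz, equal to 1 on $\mathbb B(0,1)$ and to 0 outside $\mathbb B(0,2)$. If team $\mathsf O$ owns level $r$, the *bump* of $(w_1,\dots,w_r)$ is
$$y\mapsto w_r\,\chi\Big(\frac{y-y_{\mathsf O}(w_1,\dots,w_{r-1})}{8a_r}\Big).$$
It is $\frac14$-Lipschitz. The bump of a longer word that extends this one and has the same owner is supported within $\frac43a_r+16a_{r+2}<8a_r$ of its center. It thus lies where the first bump is constant. Any sum of bumps that are pairwise nested in this way, or disjointly supported, is therefore $\frac14$-Lipschitz.

We take $h_{\mathsf A}$ to be such a sum, and $h_{\mathsf B}(y)$ to be $y/4$ plus such a sum. Each sum will contain the team's bumps for the prefixes of a *true word* $w=(w_1,\dots,w_n)$, and its other bumps will vanish at $y_{\mathsf O}(w)$. The prefix bump of level $r$ equals $w_r$ at $y_{\mathsf O}(w)$, so $\phi(x(w))=0$ and $x^*=x(w)$. In particular, for $i\in\mathsf B$,
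$$x_i^*=(\text{a function of }w_1,\dots,w_{n-1})+c'w_n,\qquad c'\ge\tfrac1{12}.\tag{8}$$

**Proof of (a).** Define
$$a_r=\tfrac1{96}\,a_{r-1}\,(Nka_{r-1}^2)^{-1/(m+2)}.$$
The numbers $u_r=Nka_r^2$ satisfy $u_r=96^{-2}u_{r-1}^\rho$. Hence $u_n\ge(Nk)^{\rho^R}/C_m$ with $C_m=16\cdot96^{m+2}$. By hypothesis $u_n\ge1$. It follows that every $u_r\ge1$, so $a_r\le a_{r-1}/4$ as required.

Draw the $w_r$ independently and uniformly from $\mathbb B(0,a_r)$, and use only the bumps of prefixes of $w$. The $R$ rounds divide the protocol into phases $1,\dots,n$. Define an *ideal execution* in which the oracles omit, during phase $s$, all bumps of level greater than $s$. In this execution, the transcript before phase $s$ depends only on $w_1,\dots,w_{s-1}$, the coins and the noise.

Consider a player in phase $s$, and let $r\in\{s+1,s+2\}$ be the first omitted level of its team. If there is none, its oracle is exact. Otherwise its queries in this phase, and their number, depend on $w$ only through $w_1,\dots,w_{r-2}$.

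The omitted bumps have total norm at most $2a_r$, and they vanish outside a ball of radius $16a_r$. Given $w_1,\dots,w_{r-2}$, the center of that ball is uniform on a ball of radius at least $a_{r-1}/3$. Shifting the mean of an answer by $e$ costs relative entropy $2m\|e\|^2$. Each query thus contributes, in expectation, at most
$$8m\,a_r^2\Big(\frac{48a_r}{a_{r-1}}\Big)^m=\frac{8m\,2^{-m}}{96^2\,Nk}\le\frac1{8Nk}.$$
There are at most $Nk$ queries. By the chain rule, the relative entropy of the ideal execution with respect to the real one, jointly with $w$, is at most $\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

In the ideal execution, the output of a $\mathsf B$-player does not depend on $w_n$. By (8), its error exceeds $a_n/24$ with probability at least $1-2^{-m}\ge\frac12$. In the real execution this probability is at least $\frac14$. Hence $\mathcal E\ge a_n^2/6912=u_n/(6912Nk)$, which proves (a).

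**Proof of (b).** Put $\beta=Nb$, $J=10^4\beta$ and $a_{r+1}=a_r/(108J)$. Restrict $w_r$ to the $J$ values $(\ell/J)a_re_1$, where $1\le\ell\le J$. The words then form a $J$-ary tree.

Give each node of depth $r-1$ an independent uniform *label*, which is a value of $w_r$ and belongs to the owner of level $r$. The true word follows the labels from the root. A team's sum contains the bump of every word that ends at one of its levels and follows the labels at all of its levels. Its costs thus depend only on its own labels.

Take two such words, neither of which extends the other. They first differ at a level $j$ owned by the other team. The values of $y_{\mathsf O}$ at their prefixes of length $j$ are at least $a_j/(3J)=36a_{j+1}$ apart. Each bump is supported at distance less than $18a_{j+1}$ from the corresponding value, so the supports are disjoint. The same estimate shows that bumps off the true word vanish at $y_{\mathsf O}(w)$. The construction is therefore valid.

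Fix all coins and noise. A team's message in a round is then a function of its labels and the transcript, and has entropy at most $\beta$.

After $j$ rounds, condition on the transcript and on $w_1,\dots,w_j$. This event is a product set in the two teams' labels, so their labels remain independent. Call $(w_1,\dots,w_j)$ the current node. A team's *deficit* is the relative entropy, with respect to the uniform law, of its labels in the subtree rooted at that node.

Put $D=8(1+\beta+\log J)$. Call the state *good* if the owner of the current label has deficit at most $\frac18$ and the other team has deficit at most $D$. The initial state is good. We show that a good state remains good for one more round with probability at least $\frac12$, using two standard facts:

- conditioning on a random variable increases the expected deficit by at most its entropy;
- the deficits of disjoint subtrees sum to at most the total deficit.

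For the present owner, we condition on its message and on $w_{j+1}$. Its expected deficit is then at most $\frac18+\beta+\log J$. By Markov's inequality, the deficit exceeds $D$ with probability at most $\frac18$.

For the other team, we condition on its message. Its expected deficit in a uniformly chosen child subtree is at most $(D+\beta)/J\le\frac1{64}$. That deficit exceeds $\frac18$ with probability at most $\frac18$. The actual child $w_{j+1}$ is independent of this message, and by Pinsker's inequality it is within total variation $\frac14$ of uniform. So the deficit in the actual child subtree exceeds $\frac18$ with probability at most $\frac38$.

Ownership alternates, so the new state is good with probability at least $\frac12$. After $R$ rounds, the state is good with probability at least $2^{-R}$.

In a good final state, $w_n$ is independent of the labels of $\mathsf B$, and each of its values has probability at most $1/J+\frac14\le\frac12$. By (8), distinct values give strategies at least $a_n/(12J)$ apart. Therefore
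$$\mathcal E\ge\frac13\cdot2^{-R}\cdot\frac12\Big(\frac{a_n}{24J}\Big)^2\ge(240J)^{-2(R+1)},$$
which proves (b).

**Proof of (c).** For $j\in\mathsf A$, let $h_j\equiv\vartheta_je_1$, where the $\vartheta_j$ are independent and uniform on $[0,\frac12]$. Let $h_{\mathsf B}(y)=y/4$. Each $\mathsf B$-player then has the equilibrium strategy
$$\frac{\sum_{j\in\mathsf A}\vartheta_j}{4N-\lfloor N/2\rfloor+1}\,e_1 .$$

Fix all coins and noise. The outputs of $\mathsf B$ are functions of the transcript. Given the transcript, the $\vartheta_j$ are independent, since a transcript determines a product set.

For fixed values of the other parameters, the transcript partitions the range of $\vartheta_j$ into at most $2^{Rb}$ sets. A uniform variable on a set of measure $\ell$ has variance at least $\ell^2/12$. By convexity, the expected conditional variance of $\vartheta_j$ is at least $4^{-Rb}/48$. Adding these variances gives
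$$\mathcal E\ge\frac13\cdot\frac{N/3}{16N^2}\cdot\frac{4^{-Rb}}{48}=\frac{4^{-Rb}}{2304N}.\qquad\square$$

### 4.4 Proof of Theorem 1 and Corollary 1

The upper bound is Proposition 1. For the lower bound, let $R=R^*(N,k,b)$, and let the constants depend only on $m$ and $C_0$.

With no rounds, Proposition 2(a) bounds the error below by $c_m$. Hence $R\ge1$ for $k\ge k_0$. Since $N\ge2$, part (a) also gives $(Nk)^{\rho^R}\le\max\{C_m,C_0N/c_m\}\le N^C$, that is,
$$R\log(1/\rho)\ge\log(1+\log k/\log N)-C .$$
For finite $b$, parts (b) and (c) give
$$C(R+1)\log(Nb)\ge\log k-C,\qquad Rb\log4\ge\log(k/N)-C .$$
Together with $R\ge1$, these inequalities bound each term of $\Phi$ by a constant multiple of $R$. This proves the theorem.

For the corollary, we evaluate $\Phi$ in three cases.

- For $b=1$, use $\log k/\log N\le1+\log_+(k/N)/\log2$.
- For $b=\Theta(\log k)$, the fourth term is bounded. The second is at most a constant times one plus the third, as one sees by separating $N\ge\log k$ from $N<\log k$.
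- For $b=\infty$, only the first two terms remain.

Finally, $b\,\Phi\ge1+\log_+(k/N)$ for every $b$, and $b=1$ attains this order. $\square$

## 5. Conclusions

Under Assumptions 1–4, with fixed dimension and condition number, we have determined the order of the number of broadcast rounds needed for the optimal $\mathcal O(1/k)$ rate. The result covers every population size and message length. A large population can replace sequential communication by parallel testing of guesses, to the point that each player sends only a constant number of bits.

The constants were not optimized, and those in the upper bound grow exponentially with $m$. The sharp dependence on $m$ and $\kappa$, the role of public coins, and the corresponding law for bandwidth-limited sparse networks are not settled here.
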